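# Which adaptive stepsizes preserve strong convergence for linear split variational inequality problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With suitable constant stepsizes, projection methods for split variational inequality problems converge strongly on linear problems, without anchoring. We ask whether this survives when the stepsizes are computed from the iterates. We consider a method for monotone Lipschitz operators whose two coefficients are fixed functions of five scale-invariant quantities observed in the current iteration. For continuous rules that are $C^2$ or semialgebraic and obey the usual Fejér bounds, we prove that the method converges strongly on all linear problems if and only if the ratio of the coefficients is constant. In particular, the projection and contraction method of Izuchukwu, Mebawondu and Mewomo, without its anchor, can converge only weakly even when all parameters are constant, the linking operator is the identity, and both operators are linear and co-coercive. We prove the same failure for the norm-free stepsize and for the standard nonincreasing self-adaptive stepsize.

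**Mathematics Subject Classification.** 47H05, 47J25, 49J40, 65K15.

**Keywords.** Split variational inequality problems, adaptive stepsize, projection and contraction method, strong convergence.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. For $A:H_1\to H_1$, let $VI(A,C)$ be the set of $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Given also $f:H_2\to H_2$ and a bounded linear operator $T:H_1\to H_2$, the Split Variational Inequality Problem (SVIP) asks for a point of
$$\Gamma:=\{x\in VI(A,C):Tx\in VI(f,Q)\}.\tag{1.1}$$
We call the problem *odd* if $A,f$ are odd, $C=-C$ and $Q=-Q$. We call it *linear* if $A,f$ are linear, $C=H_1$ and $Q=H_2$.

Censor et al. [6] introduced the SVIP and proved, for co-coercive $A,f$ and small constant stepsizes, the weak convergence of
$$x_{n+1}=P_C(I-\lambda_0A)\big(x_n+\tau T^*(P_Q(I-\lambda_0f)-I)Tx_n\big).\tag{1.2}$$
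On odd problems, (1.2) iterates an odd averaged mapping, so it converges strongly by a theorem of Baillon et al. [1]. Byrne et al. [5, Theorem 4.3] used this argument for split null point problems.

Izuchukwu et al. [11] dispensed with co-coerciveness by using the projection and contraction step of [9,18] in both spaces. Their method can be written as
$$\begin{cases}
y_n=P_Q(Tx_n-\mu fTx_n),& r_n=Tx_n-y_n-\mu(fTx_n-fy_n),\\
v_n=x_n-\tau_n\beta_nT^*r_n,\\
u_n=P_C(v_n-\lambda Av_n),& d_n=v_n-u_n-\lambda(Av_n-Au_n),\\
x_{n+1}=v_n-\theta_n\gamma_nd_n-\alpha_nv_n,
\end{cases}\tag{1.3}$$
where $\beta_n=\langle Tx_n-y_n,r_n\rangle/\|r_n\|^2$ and $\gamma_n=\langle v_n-u_n,d_n\rangle/\|d_n\|^2$. The stepsize $\tau_n$ lies below $\|r_n\|^2/\|T^*r_n\|^2$, in the spirit of the norm-free rule of López et al. [14]. Strong convergence comes from the anchor $-\alpha_nv_n$. Pham et al. [16] likewise combined an anchor with adaptive stepsizes.

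Since (1.2) needs no anchor on linear problems, one may ask: *does (1.3) need one? More generally, which adaptive rules preserve strong convergence on linear problems?*

The classical examples of weak but not strong convergence, due to Genel and Lindenstrauss [7], Güler [8], Hundal [10], and Bùi and Combettes [4], have nonlinear data. The closest linear examples known to us are the divergent products of orthogonal projections of Paszkiewicz [15] and of Kopecká and Müller [13]. There the order of the projections is imposed from outside, and it must have unbounded gaps by a theorem of Sakai [17]. For two affine subspaces, Thao [19] proved that norm convergence tolerates very general varying relaxations on one side. In our question no schedule can be imposed. Once the operators and the starting point are given, the method determines every stepsize itself.

We show that (1.3) does need its anchor (Example 5.1). This follows from a classification of the memoryless rules defined in Sect. 3: under a mild regularity assumption, such a rule gives strong convergence on all linear problems exactly when its two coefficients have a constant ratio (Theorem 4.8). Sufficiency is an adaptation of the classical argument for odd mappings. Our main contribution is necessity. The same construction applies to (1.2) with the norm-free stepsize and to the method of [16] without its anchor (Examples 5.2 and 5.3). To our knowledge, no linear counterexample was known for any of these three methods.

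## 2. Preliminaries

An operator $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *$L$-co-coercive*, where $L>0$, if this inner product is at least $L\|Ax-Ay\|^2$. We write $N_C$ for the normal cone of $C$, and regard $\mathbb C$ as a real Hilbert space.

**Lemma 2.1** [2]. (i) *If $A$ is monotone and Lipschitz continuous on the whole space, then $A+N_C$ is maximally monotone and its zero set is $VI(A,C)$. Its graph is sequentially closed in the weak $\times$ strong topology.*

(ii) *If $\|x_n-x^*\|$ is nonincreasing for every $x^*$ in a nonempty set $\Gamma$, and all weak sequential cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.2** [3]. *Finitely many semialgebraic functions on an open semialgebraic set are all of class $C^2$ on some dense open subset with finitely many connected components.*

**Lemma 2.3.** *Let $\nu,h,M,t_1>0$ and $Y_1\le2Mt_1^{-\nu}$. Suppose that, for $n<m$, we have $0<t_{n+1}-t_n\le h$, $2\nu h/t_n\le\delta_n\le1$ and*
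$$Y_{n+1}\le(1-\delta_n)Y_n+M\delta_nt_n^{-\nu}.$$
*Then $Y_n\le2Mt_n^{-\nu}$ for $n\le m$.*

*Proof.* By induction, $Y_{n+1}\le2M(1-\delta_n/2)t_n^{-\nu}\le2M(1-\nu h/t_n)t_n^{-\nu}\le2Mt_{n+1}^{-\nu}$. □

## 3. The method and its stepsize rules

Fix positive numbers $L_1,L_2,L_3,\lambda,\mu$ with $\lambda L_1<1$ and $\mu L_2<1$.

**Assumption 3.1.** The operators $A$ and $f$ are monotone and Lipschitz continuous with constants $L_1$ and $L_2$, $\|T\|\le L_3$, and $\Gamma\neq\emptyset$.

An iteration of the form (1.3) observes the vector $o(n)\in\mathbb R^5$ with entries
$$o_1(n)=\frac{\langle Av_n-Au_n,v_n-u_n\rangle}{\|v_n-u_n\|^2},\qquad o_2(n)=\frac{\|Av_n-Au_n\|^2}{\|v_n-u_n\|^2},$$
$$o_3(n)=\frac{\langle fTx_n-fy_n,Tx_n-y_n\rangle}{\|Tx_n-y_n\|^2},\qquad o_4(n)=\frac{\|fTx_n-fy_n\|^2}{\|Tx_n-y_n\|^2},\qquad o_5(n)=\frac{\|T^*r_n\|^2}{\|r_n\|^2}.$$
This vector lies in the convex set
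$$\mathcal O=\{o:\ o_1,o_3\ge0,\ \ o_1^2\le o_2\le L_1^2,\ \ o_3^2\le o_4\le L_2^2,\ \ 0<o_5\le L_3^2\}.$$
(Positivity of $o_5(n)$ is checked in Lemma 4.1.) If $v_n=u_n$ or $Tx_n=y_n$, the undefined entries are given any values compatible with $\mathcal O$. The coefficients in (1.3) are $\gamma_n=\gamma(o(n))$ and $\beta_n=\beta(o(n))$, where
$$\gamma(o)=\frac{1-\lambda o_1}{1-2\lambda o_1+\lambda^2o_2},\qquad\beta(o)=\frac{1-\mu o_3}{1-2\mu o_3+\mu^2o_4}.$$
If $o_1=\operatorname{Re}\zeta$ and $o_2=|\zeta|^2$, then $\gamma(o)=\operatorname{Re}\frac1{1-\lambda\zeta}$. Hence $\frac1{1+\lambda L_1}\le\gamma\le\frac1{1-\lambda L_1}$, and similarly for $\beta$.

An *admissible rule* is a pair of functions $\Phi,\Psi$ on $\mathcal O$ such that $\Psi$ depends only on $o_3,o_4,o_5$ and, for some $\epsilon>0$,
$$\epsilon\le\Phi(o)\le(2-\epsilon)\gamma(o),\qquad\epsilon\le\Psi(o)\le(2-\epsilon)\beta(o)/o_5.\tag{3.1}$$

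**Algorithm 3.2.** Choose an admissible rule and $x_1\in H_1$.

**Step 1.** Compute $y_n,r_n$ as in (1.3). Set $q_n=\Psi(o(n))$ and $v_n=x_n-q_nT^*r_n$.

**Step 2.** Compute $u_n,d_n$ as in (1.3). Set $p_n=\Phi(o(n))$ and $x_{n+1}=v_n-p_nd_n$. Increase $n$ by one and return to Step 1.

**Remark 3.3.**

- The rule $\Phi=\theta\gamma$, $\Psi=\rho\beta/o_5$, with $\theta,\rho\in(0,1)$, gives (1.3) with $\alpha_n=0$, $\theta_n=\theta$ and $\tau_n=\rho\|r_n\|^2/\|T^*r_n\|^2$.
- Constant rules give a split version of Tseng's method [20].
- The rule $\Phi=\Psi=\min\{1,\beta/o_5\}$ is admissible. It is adaptive and does not use $\|T\|$, yet its ratio $\Psi/\Phi$ is constant.

## 4. Convergence analysis

Throughout, $M$ denotes a positive constant whose value may change from line to line. We start with the standard Fejér argument (compare [11, Lemmas 4.1 and 4.2]).

**Lemma 4.1.** *Under Assumption 3.1, Algorithm 3.2 converges weakly to a point of $\Gamma$. For each $x^*\in\Gamma$, the distance $\|x_n-x^*\|$ is nonincreasing, and the four terms of*
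$$e_n^2:=\|v_n-u_n\|^2+\|Tx_n-y_n\|^2+\langle d_n,u_n-x^*\rangle+\langle r_n,y_n-Tx^*\rangle$$
*are nonnegative and summable.*

*Proof.* We have $d_n\in\lambda(A+N_C)u_n$ and $r_n\in\mu(f+N_Q)y_n$, so the last two terms are nonnegative. Also
$$\langle v_n-u_n,d_n\rangle\ge(1-\lambda L_1)\|v_n-u_n\|^2,\qquad\|d_n\|\le2\|v_n-u_n\|,$$
and likewise for $r_n$. In particular, if $Tx_n\ne y_n$, then $\langle T^*r_n,x_n-x^*\rangle\ge\langle r_n,Tx_n-y_n\rangle>0$, so $o_5(n)>0$.

By (3.1), $q_n\|T^*r_n\|^2\le(2-\epsilon)\langle Tx_n-y_n,r_n\rangle$ and $p_n\|d_n\|^2\le(2-\epsilon)\langle v_n-u_n,d_n\rangle$. Expanding the squares gives
$$\begin{aligned}
\|v_n-x^*\|^2&\le\|x_n-x^*\|^2-2q_n\langle r_n,y_n-Tx^*\rangle-\epsilon q_n\langle Tx_n-y_n,r_n\rangle,\\
\|x_{n+1}-x^*\|^2&\le\|v_n-x^*\|^2-2p_n\langle d_n,u_n-x^*\rangle-\epsilon p_n\langle v_n-u_n,d_n\rangle.
\end{aligned}$$
This proves monotonicity and summability. It also gives $\|v_n-x_n\|^2\le2q_n\langle Tx_n-y_n,r_n\rangle\to0$. Thus $d_n$, $r_n$, $u_n-x_n$ and $y_n-Tx_n$ tend to $0$, and Lemma 2.1 applies. □

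The next lemma is a time-changed version of the argument in [1].

**Lemma 4.2.** *If $\Psi/\Phi$ is constant, then Algorithm 3.2 converges strongly on every odd problem satisfying Assumption 3.1.*

*Proof.* Here $0\in\Gamma$, and we define $e_n$ with $x^*=0$. Let $s=\Psi/\Phi$ and $g_n=d_n+sT^*r_n$, so that $x_{n+1}=x_n-p_ng_n$. Since $p_n$ and $q_n$ are bounded, $\|g_n\|+\|x_n-u_n\|\le Me_n$. Oddness and monotonicity give
$$\langle d_n+d_m,u_n+u_m\rangle\ge0,\qquad\langle r_n+r_m,y_n+y_m\rangle\ge0.$$
Therefore $\langle g_n,x_m\rangle+\langle g_m,x_n\rangle\ge-M(e_n^2+e_m^2)$.

Put $t_1=0$ and $t_{n+1}=t_n+p_n$. On $[t_n,t_{n+1})$, let $x(t)=x_n-(t-t_n)g_n$ and $e(t)=e_n$. For $h\ge0$ and almost every $t$,
$$\frac{d}{dt}\langle x(t),x(t+h)\rangle\le M\big(e(t)^2+e(t+h)^2\big).$$
As $t\to\infty$, we have $x(t+h)-x(t)\to0$, so this inner product tends to $R^2:=\lim\|x_n\|^2$. For $m\ge n$, take $h=t_m-t_n$ and integrate over $[t_n,\infty)$ to obtain
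$$R^2\le\langle x_n,x_m\rangle+M\sum_{k\ge n}e_k^2 .$$
Hence $\{x_n\}$ is a Cauchy sequence. □

### Construction of the linear problem

On a linear problem, Algorithm 3.2 is the case $a_n=\lambda p_n$, $b_n=\mu q_n$, $\lambda_n=\lambda$, $\mu_n=\mu$ of
$$v_n=x_n-b_nT^*f(I-\mu_nf)Tx_n,\qquad x_{n+1}=v_n-a_nA(I-\lambda_nA)v_n.\tag{4.1}$$
The observations become Rayleigh quotients:
$$o(n)=\left(\frac{\langle Ag,g\rangle}{\|g\|^2},\frac{\|Ag\|^2}{\|g\|^2},\frac{\langle fg',g'\rangle}{\|g'\|^2},\frac{\|fg'\|^2}{\|g'\|^2},\frac{\|T^*g''\|^2}{\|g''\|^2}\right),\tag{4.2}$$
where $g=Av_n$, $g'=fTx_n$ and $g''=(I-\mu_nf)g'$. With Sect. 5 in view, we study (4.1)–(4.2) in general, and we allow $\lambda=\mu=0$.

Our space has two parts. A *clock* has small norm but dominates the residuals, and it makes $b_n/a_n$ drift slowly. A *chain* carries almost all of the norm, and the drift moves this norm towards ever higher coordinates. The delicate point is to show that the chain never disturbs the clock.

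Fix the following data: $a,b>0$; $\lambda,\mu\ge0$; a real number $c\ne0$; and, for $i=1,2$, numbers $\kappa_i>0$ and $\zeta_i,\eta_i\in\mathbb C$ with positive real parts. Assume that
$$\chi_i:=a\zeta_i(1-\lambda\zeta_i),\quad\chi_i':=b\kappa_i^2\eta_i(1-\mu\eta_i)\quad\text{satisfy}\quad|1-\chi_i|<1,\quad|1-\chi_i'|<1.\tag{4.3}$$
We then choose a large integer $k_0$ and a small $\omega_0\in(0,1)$, and finally a large number $t_1\ge e^{10k_0}$. All constants, including those in $O(\cdot)$, are independent of $n$, of $t_1$ and of the parameter sequences in (4.1).

**The chain.** Let $H_0$ be the space of pairs $w=(\xi,\psi)$ of real square-summable sequences indexed by $k\ge k_0$. The $k$th block of $w$ is $(\xi_k,\psi_k)$, and its norm is denoted by $|w|_k$. For $\sigma\in\mathbb R$, put
$$(J_\sigma\xi)_k=e^{-9.9k}\big(\xi_k-\sigma e^{k+1/2}\xi_{k+1}\big).$$
Define skew-adjoint operators $N,B$ by
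$$(N+\sigma B)(\xi,\psi)=(-J_\sigma^*\psi,\ J_\sigma\xi)\qquad\text{for all }\sigma.$$
Let $D$ and $W$ multiply the $k$th block by $e^{-10.1k}$ and $e^{-8.9k}$, respectively. Both commute with $N$. Set
$$A_0=N-\frac{b}{ac}B+D,\qquad G_0=\frac1cB+D.$$

We say that an operator $S$ on $H_0$ has *order $m$* if its blocks vanish for $|k-l|>M$ and satisfy $\|S_{kl}\|\le Me^{-mk}$, with $M$ also independent of $k_0$. In this case
$$|\langle Sw,w\rangle|\le M\sum_ke^{-mk}|w|_k^2,\qquad\|Sw\|^2\le M\sum_ke^{-2mk}|w|_k^2.\tag{4.4}$$
Orders add under products and are preserved by $S\mapsto WSW^{-1}$. Each of $N,B,D,A_0,G_0$ has order $8.9$.

**The clock.** On $L^2(0,\omega_0)$, let $(\Omega\varphi)(\omega)=\omega\varphi(\omega)$. Put
$$\nu_1=0.52,\qquad\nu_2=0.57,\qquad\ell_i(\varphi)=\int_0^{\omega_0}\omega^{\nu_i-0.51}\varphi(\omega)\,d\omega .$$

**The problem.** On $H_1=H_2=H_0\oplus L^2(0,\omega_0)\oplus\mathbb C^2$, which is isometric to $\ell^2$, define
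$$\begin{aligned}
A(w,\varphi,z_1,z_2)&=\big(A_0w,\ \Omega\varphi,\ \zeta_1(z_1-\ell_1(\varphi)),\ \zeta_2(z_2-\ell_2(\varphi))\big),\\
f(w,\varphi,z_1,z_2)&=(\kappa_1^{-2}G_0w,\ 0,\ \eta_1z_1,\ \eta_2z_2),\\
T(w,\varphi,z_1,z_2)&=(\kappa_1w,\ \kappa_1\varphi,\ \kappa_1z_1,\ \kappa_2z_2).
\end{aligned}$$

**Lemma 4.3.** *For large $k_0$ and small $\omega_0$, the operators $A$ and $f$ are co-coercive with constants $\min_i\frac{\operatorname{Re}\zeta_i}{2|\zeta_i|^2}$ and $\min_i\frac{\operatorname{Re}\eta_i}{2|\eta_i|^2}$, respectively. Moreover, $\Gamma=\{0\}$, $\|f\|=\max_i|\eta_i|$, and $\|A\|\to\max_i|\zeta_i|$ as $k_0\to\infty$ and $\omega_0\to0$.*

*Proof.* On the chain,
$$\langle A_0w,w\rangle=\langle G_0w,w\rangle=\langle Dw,w\rangle\ge e^{7.7k_0}\|Ww\|^2,\qquad\|A_0w\|+\|G_0w\|\le M\|Ww\|.\tag{4.5}$$
Thus, as $k_0\to\infty$, the norms of $A_0,G_0$ tend to $0$ and their co-coerciveness constants tend to $\infty$.

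The Cauchy–Schwarz inequality gives $\ell_i(\varphi)^2\le50\,\omega_0^{0.02}\langle\Omega\varphi,\varphi\rangle$. With $\hat z_i=z_i-\ell_i(\varphi)$,
$$\operatorname{Re}(\zeta_i\hat z_i\overline{z_i})\ge\frac{\operatorname{Re}\zeta_i}2|\hat z_i|^2-\frac{|\zeta_i|^2}{2\operatorname{Re}\zeta_i}\ell_i(\varphi)^2 .$$
For small $\omega_0$, it follows that
$$\langle Ax,x\rangle\ge\langle Dw,w\rangle+\tfrac12\langle\Omega\varphi,\varphi\rangle+\tfrac12\sum_i\operatorname{Re}\zeta_i\,|\hat z_i|^2 .$$
Since $\|\Omega\varphi\|^2\le\omega_0\langle\Omega\varphi,\varphi\rangle$, this gives the stated co-coerciveness of $A$. It also shows that $A$ is injective, so $\Gamma=\{0\}$. The remaining assertions follow from the definitions. □

Put $t_{n+1}=t_n+a_n$, and define $\sigma_n$ by
$$\frac{b_n}{a_n}=\frac ba+c\sigma_n .$$
Call step $n$ *regular* if each of $|a_n-a|$, $|b_n-b|$, $|\lambda_n-\lambda|$, $|\mu_n-\mu|$ is at most $t_n^{-0.09}$. For large $t_1$, a regular step satisfies $a/2\le a_n\le2a$, $b_n>0$ and $|\sigma_n|\le Mt_n^{-0.09}\le1$.

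Write $x_n=(w_n,\varphi_n,z_{1,n},z_{2,n})$. At a regular step, (4.1) gives $w_{n+1}=U_nw_n$, where
$$U_n=I-a_n(N+\sigma_nB)-(a_n+b_n)D+E_n\tag{4.6}$$
and $E_n$ has order $17.8$.

We next construct the path that $w_n$ will follow. It consists of a slowly moving null vector and a first-order correction, an idea taken from adiabatic theory [12].

**Lemma 4.4.** *There is a path $X(t)=(\xi(t),\psi(t))$ in $H_0$, defined for $t\ge e^{10k_0}$, such that*
$$\|\xi(t)\|=1,\qquad(N+t^{-0.1}B)X(t)=(-\dot\xi(t),0),$$
$$\|\ddot\xi(t)\|=O(t^{-2}),\qquad\|\psi(t)\|+t\|\dot\psi(t)\|=O(t^{-0.01}).$$
*Moreover, $\|SX(t)\|=O(t^{-m/10})$ whenever $S$ has order $m$.*

*Proof.* Let $h=(\log t)/10$ and $\sigma=e^{-h}$. Let $\xi$ be the unit vector with positive entries proportional to $e^{-(k-h)^2/2}$. Then $\sigma e^{k+1/2}\xi_{k+1}=\xi_k$, so $J_\sigma\xi=0$. For $h\ge k_0$, the sum $\sum_{k\ge k_0}e^{-(k-h)^2}$ is bounded away from zero, and it is bounded together with its first two derivatives. Hence
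$$|\partial_h^i\xi_k|\le M(1+|k-h|)^i\xi_k\qquad(i=1,2),$$
which gives the bound on $\ddot\xi$.

Since $\|\xi\|=1$, we may define
$$F_k=\sum_{j=k_0}^k\xi_j\partial_h\xi_j=-\sum_{j>k}\xi_j\partial_h\xi_j,\qquad\psi_k=\frac{e^{9.9k}F_k}{10\,t\,\xi_k}.$$
With terms of index $k_0-1$ taken to be zero,
$$\xi_k(J_\sigma^*\psi)_k=e^{-9.9k}\xi_k\psi_k-e^{-9.9(k-1)}\xi_{k-1}\psi_{k-1}=\frac{F_k-F_{k-1}}{10t}=\xi_k\dot\xi_k .$$
Thus $J_\sigma^*\psi=\dot\xi$, which proves the stated identity.

To estimate $F_k$, use the first sum if $k\le h$ and the second if $k>h$. In both cases $|j-h|=|k-h|+|j-k|$, so $\xi_j^2\le e^{-(j-k)^2}\xi_k^2$. Therefore
$$|F_k|+|\partial_hF_k|\le M(1+|k-h|)^2\xi_k^2 .$$
Since $e^{9.9k}=t^{0.99}e^{9.9(k-h)}$, we obtain
$$|\psi_k|+t|\dot\psi_k|\le Mt^{-0.01}e^{-(k-h)^2/4}.$$
The last assertion follows from these Gaussian bounds, (4.4), and $e^{-mk}=t^{-m/10}e^{-m(k-h)}$. □

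We now fix the starting point. Put
$$I_i=\int_0^\infty\omega^{\nu_i-1}e^{-\omega}d\omega,\qquad Z_i=\frac{\chi_iI_i}{1-(1-\chi_i)(1-\chi_i')},$$
and
$$x_1=\big(X(t_1),\ \omega^{-0.49}e^{-\omega t_1},\ Z_1t_1^{-\nu_1},\ Z_2t_1^{-\nu_2}\big).\tag{4.7}$$
Note that $Z_i\ne0$ by (4.3), and that $\|x_1\|\to1$ as $t_1\to\infty$.

**Lemma 4.5.** *The following hold for large $k_0$ and $t_1$.*

(i) *If all steps before $n$ are regular, then $\|w_n\|\le\|w_1\|$ and $\|Ww_n\|=O(t_n^{-2/3})$.*

(ii) *If all steps are regular and*
$$|\sigma_n-t_n^{-0.1}|\le t_n^{-0.12}\quad\text{for all }n,\tag{4.8}$$
*then $w_n\rightharpoonup0$ and $\inf_n\|w_n\|\ge1-O(t_1^{-0.01})$.*

*Proof.* Consider a regular step $n$. Since $N$ and $B$ are skew-adjoint, (4.4) and (4.6) give
$$\|U_nw\|^2\le\|w\|^2-\sum_k\big(ae^{-10.1k}-Me^{-17.8k}\big)|w|_k^2 .$$
Thus $\|U_n\|\le1$ for large $k_0$.

Conjugation by $W$ leaves $N$ and $D$ unchanged, and turns $B$ into an operator of order $8.9$. For large $k_0$, the same calculation therefore gives
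$$\|Ww_{n+1}\|^2\le\|Ww_n\|^2-\sum_k\Big(\frac{3a}4e^{-10.1k}-Mt_n^{-0.09}e^{-8.9k}\Big)|Ww_n|_k^2 .$$
Let $R_n=\delta_0t_n^{0.075}$, where $\delta_0>0$ satisfies $M\delta_0^{1.2}\le a/4$ for the constant $M$ in this inequality. Put $\delta_n=\frac a2R_n^{-10.1}$.

If $e^k\le R_n$, the coefficient in parentheses is at least $\delta_n$. If $e^k>R_n$, it is at least $-M\delta_n$, and
$$\sum_{e^k>R_n}|Ww_n|_k^2\le R_n^{-17.8}\|w_n\|^2=O(t_n^{-1.335}).$$
Consequently,
$$\|Ww_{n+1}\|^2\le(1-\delta_n)\|Ww_n\|^2+M\delta_nt_n^{-4/3}.$$
Here $\delta_n$ is a constant multiple of $t_n^{-0.7575}$, and $\|Ww_1\|=O(t_1^{-0.89})$ by Lemma 4.4. For large $t_1$, Lemma 2.3 proves (i).

For (ii), Lemma 4.4, (4.6) and (4.8) give
$$\begin{aligned}
X(t_{n+1})-U_nX(t_n)={}&X(t_{n+1})-X(t_n)-a_n(\dot\xi(t_n),0)+a_n(\sigma_n-t_n^{-0.1})BX(t_n)\\
&+(a_n+b_n)DX(t_n)-E_nX(t_n)\\
={}&O(t_n^{-1.01}),
\end{aligned}$$
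because $B,D,E_n$ have orders $8.9$, $10.1$, $17.8$. Since $\|U_n\|\le1$ and $t_{n+1}-t_n\ge a/2$, summation yields $\|w_n-X(t_n)\|=O(t_1^{-0.01})$. As $\|X(t_n)\|\ge1$, the lower bound follows. By (i), $\{w_n\}$ is bounded and tends to zero in each block, so $w_n\rightharpoonup0$. □

Part (i) needs only regularity, and not the precise drift (4.8). This allows us to compute the observations before that drift is known. Put
$$o^{(i)}=(\operatorname{Re}\zeta_i,\ |\zeta_i|^2,\ \operatorname{Re}\eta_i,\ |\eta_i|^2,\ \kappa_i^2).$$

**Lemma 4.6.** *There are $c_1,\dots,c_5>0$, independent of $c,k_0,\omega_0,t_1$, with the following property for small $\omega_0$ and large $k_0,t_1$. Suppose that all steps before $n$ are regular and $|\mu_n-\mu|\le t_n^{-0.09}$. Then*
$$o_j(n)=o_j^{(1)}+c_j\big(o_j^{(2)}-o_j^{(1)}\big)t_n^{-0.1}+O(t_n^{-0.14})\tag{4.9}$$
*for $j=3,4,5$. If also $|b_n-b|\le t_n^{-0.09}$, then (4.9) holds for $j=1,2$. If all steps are regular, then $\varphi_n,z_{1,n},z_{2,n}$ tend to zero in norm.*

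*Proof.* We have $\varphi_{k+1}(\omega)=(1-a_k\omega(1-\lambda_k\omega))\varphi_k(\omega)$. The logarithm of the multiplier is $-a_k\omega+O(a_k\omega^2)$, with a constant depending only on $a$ and $\lambda$. Hence, for small $\omega_0$,
$$0\le\varphi_n(\omega)\le\omega^{-0.49}e^{-\omega t_n/2},\qquad\big|\varphi_n(\omega)-\omega^{-0.49}e^{-\omega t_n}\big|\le Mt_n\omega^{1.51}e^{-\omega t_n/2}.$$
Integration gives $\|\varphi_n\|=O(t_n^{-0.01})$ and
$$\ell_i(\varphi_n)=I_it_n^{-\nu_i}+O(t_n^{-\nu_i-1}),\quad\ell_i(\Omega\varphi_n)=O(t_n^{-\nu_i-1}),\quad\|\Omega\varphi_n\|=O(t_n^{-1}).\tag{4.10}$$

Define $\chi_{i,k},\chi'_{i,k}$ as in (4.3), using the parameters of step $k$. By (4.1),
$$z_{i,k+1}=(1-\chi_{i,k})(1-\chi'_{i,k})z_{i,k}+\chi_{i,k}\ell_i(\varphi_k)-a_k\lambda_k\zeta_i\ell_i(\Omega\varphi_k).$$
Thus $Y_k=t_k^{\nu_i}z_{i,k}-Z_i$ satisfies $Y_1=0$ and, for $k<n$,
$$Y_{k+1}=\big((1-\chi_i)(1-\chi_i')+O(t_k^{-0.09})\big)Y_k+O(t_k^{-0.09}).$$
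By (4.3), for large $t_1$ the modulus of the multiplier is at most a constant smaller than $1$. Lemma 2.3, applied to $|Y_k|$, gives
$$z_{i,n}=t_n^{-\nu_i}\big(Z_i+O(t_n^{-0.09})\big).\tag{4.11}$$
This and the bound on $\|\varphi_n\|$ prove the last assertion of the lemma.

Under the hypotheses on $\mu_n$ and $b_n$, the $z_i$-component of $Av_n$ is
$$\zeta_i\big((1-\chi'_{i,n})z_{i,n}-\ell_i(\varphi_n)\big)=t_n^{-\nu_i}\Big(-\frac{\zeta_i\chi_i'Z_i}{\chi_i}+O(t_n^{-0.09})\Big).$$
The chain component $w_n'$ of $v_n$ satisfies $\|Ww_n'\|\le M\|Ww_n\|$.

Combine these facts with (4.5), (4.10), (4.11) and Lemma 4.5(i). Each of the vectors $g,g',g''$ in (4.2) has a component of norm $O(t_n^{-2/3})$ orthogonal to $\mathbb C^2$. Its $z_i$-component is $K_it_n^{-\nu_i}(1+O(t_n^{-0.09}))$, where $K_i$ equals, respectively,
$$-\zeta_i\chi_i'Z_i/\chi_i,\qquad\kappa_i\eta_iZ_i,\qquad(1-\mu\eta_i)\kappa_i\eta_iZ_i .$$
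These numbers are nonzero by (4.3). The hypothesis on $b_n$ is used only for $g$.

Discarding the component orthogonal to $\mathbb C^2$ changes each Rayleigh quotient by $O(t_n^{\nu_1-2/3})=O(t_n^{-0.14})$. On $\mathbb C^2$, the $j$th quotient equals
$$\frac{o_j^{(1)}|z_1|^2+o_j^{(2)}|z_2|^2}{|z_1|^2+|z_2|^2}.$$
Since $2(\nu_2-\nu_1)=0.1$, we obtain (4.9) with $c_j=|K_2/K_1|^2$ for the corresponding vector. □

We now return to Algorithm 3.2 and let the rule choose the parameters.

**Theorem 4.7.** *Let $(\Phi,\Psi)$ be an admissible rule of class $C^2$ near an interior point $\bar o$ of $\mathcal O$. Suppose that $\partial_j(\Psi/\Phi)(\bar o)\ne0$ for some $j$, and let $\delta\in(0,1)$. Then there are a linear problem on $H_1=H_2=\ell^2$, satisfying Assumption 3.1 with $A,f$ co-coercive and $\Gamma=\{0\}$, and a point $x_1\neq0$ such that Algorithm 3.2 gives*
$$x_n\rightharpoonup0\qquad\text{and}\qquad\|x_n\|\ge(1-\delta)\|x_1\|\quad\text{for all }n.\tag{4.12}$$
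*The coefficients $p_n,q_n$ converge to $\Phi(\bar o),\Psi(\bar o)$. If $j\ne5$, one can take $T=\sqrt{\bar o_5}\,I$.*

*Proof.* Put $a=\lambda\Phi(\bar o)$ and $b=\mu\Psi(\bar o)$. Choose $\zeta_i,\eta_i,\kappa_i$ so that $o^{(1)}=\bar o$ and $o^{(2)}$ is an interior point obtained by increasing the $j$th entry of $\bar o$ by a small $\varepsilon>0$.

We first check (4.3). The inequality $|1-\chi_1|<1$ is equivalent to $\operatorname{Re}(1/\chi_1)>1/2$, and (3.1) gives
$$\operatorname{Re}\frac1{\chi_1}=\frac1{\Phi(\bar o)}\operatorname{Re}\Big(\frac1{\lambda\zeta_1}+\frac1{1-\lambda\zeta_1}\Big)>\frac{\gamma(\bar o)}{\Phi(\bar o)}>\frac12 .$$
Likewise $\operatorname{Re}(1/\chi_1')>\beta(\bar o)/(\bar o_5\Psi(\bar o))>1/2$. For small $\varepsilon$, the inequalities for $i=2$ follow by continuity.

Since the number $c_j$ in Lemma 4.6 does not depend on $c$, we may define
$$c=\frac\mu\lambda\,\varepsilon\,c_j\,\partial_j(\Psi/\Phi)(\bar o)\ne0 .$$
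Choose $k_0,\omega_0$ so that the preceding lemmas apply and $\|A\|\le L_1$. Then Assumption 3.1 holds. Start from (4.7).

We claim that all steps are regular if $t_1$ is large. Suppose that the steps before $n$ are regular. Then (4.9) holds for the last three observations, so
$$b_n=\mu\Psi(o(n))=b+O(t_n^{-0.1}).$$
The implied constant is independent of $n$ and $t_1$. Hence $|b_n-b|\le t_n^{-0.09}$ once $t_1$ exceeds a fixed threshold. Now (4.9) holds for all five observations, and in the same way $|a_n-a|\le t_n^{-0.09}$. This proves the claim by induction.

In particular, $o(n)\to\bar o$. Taylor's formula and (4.9) give
$$\frac{b_n}{a_n}=\frac\mu\lambda\,\frac{\Psi(o(n))}{\Phi(o(n))}=\frac ba+c\,t_n^{-0.1}+O(t_n^{-0.14}).$$
Thus (4.8) holds for large $t_1$. Since $\|x_1\|\to1$ as $t_1\to\infty$, Lemmas 4.5(ii) and 4.6 yield (4.12). Finally, $\kappa_1=\kappa_2$ when $j\neq5$. □

**Theorem 4.8.** *Let $(\Phi,\Psi)$ be a continuous admissible rule that is either semialgebraic or of class $C^2$ in the interior of $\mathcal O$. The following are equivalent.*

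(a) *The ratio $\Psi/\Phi$ is constant.*

(b) *Algorithm 3.2 converges strongly from every starting point on every odd problem satisfying Assumption 3.1.*

(c) *Algorithm 3.2 converges strongly from every starting point on every linear problem in $\ell^2$ that satisfies Assumption 3.1, has co-coercive $A,f$, and has a unique solution.*

*Proof.* Lemma 4.2 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate.

Assume (c). In either case, $\Phi$ and $\Psi$ are $C^2$ on a dense open subset of the interior of $\mathcal O$ with finitely many components; in the semialgebraic case this is Lemma 2.2. By Theorem 4.7, the gradient of $\Psi/\Phi$ vanishes on this subset. Thus $\Psi/\Phi$ takes finitely many values on a dense subset of $\mathcal O$. Since it is continuous and $\mathcal O$ is connected, it is constant. □

**Remark 4.9.** The semialgebraic case covers continuous admissible rules built from arithmetic operations, square roots, minima and maxima. In particular, clipping the coefficients to a bounded interval restores the guarantee only if it makes their ratio constant. The last rule of Remark 3.3, on the other hand, is norm-free and converges strongly on all odd problems satisfying Assumption 3.1.

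## 5. Examples

Weak and strong convergence coincide in finite dimensions, so our examples are analytical. In each of them, $C=Q=H_1=H_2=\ell^2$, the operators $A,f$ are linear and co-coercive, $\Gamma=\{0\}$, and (4.12) holds for a prescribed $\delta\in(0,1)$.

**Example 5.1 (Projection and contraction coefficients).** *For all $\lambda,\mu>0$ and $\theta,\rho\in(0,1)$, method (1.3) with $\alpha_n=0$, $\theta_n=\theta$ and $\tau_n=\rho$ can converge only weakly on a problem with $T=I$, $\lambda\|A\|<1$ and $\mu\|f\|<1$.*

Take $L_3>1$ and the first rule of Remark 3.3. At any interior point with $\bar o_5=1$,
$$\partial_2(\Psi/\Phi)(\bar o)=\frac{\rho\,\beta(\bar o)\,\lambda^2}{\theta(1-\lambda\bar o_1)}\neq0 .$$
Theorem 4.7 applies with $j=2$. It gives $T=I$, and hence $\tau_n=\rho$.

If $\beta_n$ and $\gamma_n$ are both replaced by $1$, the method converges strongly on the same problem, by Lemma 4.2 with $L_3=1$. The failure is therefore caused by these two coefficients.

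**Example 5.2 (The norm-free stepsize).** *For all $\lambda_0>0$ and $\rho\in(0,1)$, method (1.2) with $\tau$ replaced by*
$$\tau_n=\rho\,\frac{\|(I-P_Q(I-\lambda_0f))Tx_n\|^2}{\|T^*(I-P_Q(I-\lambda_0f))Tx_n\|^2}$$
*can converge only weakly on a problem with $\|T\|=1$ and $\lambda_0$-co-coercive $A,f$.*

On linear problems, this method is (4.1) with $\lambda_n=\mu_n=0$, $a_n=\lambda_0$ and $b_n=\lambda_0\rho/o_5(n)$. Take
$$\lambda=\mu=0,\quad a=\lambda_0,\quad b=\lambda_0\rho,\quad\zeta_i=\eta_i=\frac1{2\lambda_0},\quad\kappa_1=1,\quad\kappa_2\in(0,1),$$
and $c=\rho c_5(1-\kappa_2^2)$. Then (4.3) holds, and Lemma 4.3 gives the required co-coerciveness. If the steps before $n$ are regular, (4.9) gives
$$b_n/a_n=\rho+c\,t_n^{-0.1}+O(t_n^{-0.14}).$$
For large $t_1$, induction shows that all steps are regular and that (4.8) holds. Lemmas 4.5 and 4.6 give (4.12).

Here $T$ can be arbitrarily close to $I$, and $\tau_n\to\rho$. With the constant stepsize $\tau=\rho$, convergence on the same problem is strong by [1].

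**Example 5.3 (Nonincreasing self-adaptive stepsizes).** Consider the method of [16], as reproduced in [11, Algorithm 5.1], without its anchor and with $T=I$ and $\tau_n=\tau\in(0,\frac12)$. On linear problems it is (4.1) with $a_n=\lambda_n$, $b_n=\tau\mu_n$ and
$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\lambda}{\sqrt{o_2(n)}}\Big\},\qquad\mu_{n+1}=\min\Big\{\mu_n,\frac{\mu}{\sqrt{o_4(n)}}\Big\},\qquad\lambda,\mu\in(0,1).$$
*For every choice of these parameters and of $\lambda_1,\mu_1>0$, this method can converge only weakly.*

The rule has memory, so we use the lemmas directly. Multiplying $A$ by a positive constant and dividing all $\lambda_n$ by it leaves the iterates unchanged, and the same holds for $f$ and $\mu_n$. We may therefore choose $\lambda_1$ and $\mu_1$ freely. Take
$$a=\lambda,\quad b=\tau\mu,\quad\zeta_1=1,\quad\zeta_2=\tfrac12,\quad\eta_i=\kappa_i=1,$$
so that (4.3) holds. Put
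$$c'=\frac{3\lambda c_2}8,\qquad c=-\frac{\tau\mu c'}{\lambda^2},\qquad\lambda_1=\lambda+c't_1^{-0.1},\qquad\mu_1=\mu .$$
Since $\|f\|=1$, we have $\mu_n=\mu$ for all $n$.

For large $t_1$, step $1$ is regular. If steps $1,\dots,n$ are regular, then (4.9) gives
$$\Big|\frac{\lambda}{\sqrt{o_2(k)}}-\lambda-c't_k^{-0.1}\Big|\le Mt_k^{-0.14}\qquad(k\le n).$$
The function $c't^{-0.1}-Mt^{-0.14}$ is decreasing for large $t$. Taking the minimum over $\lambda_1$ and these $n$ values, we obtain
$$\lambda_{n+1}=\lambda+c't_{n+1}^{-0.1}+O(t_{n+1}^{-0.14}).$$
Hence step $n+1$ is regular. By induction all steps are regular, and
$$b_n/a_n=\tau\mu/\lambda_n=b/a+c\,t_n^{-0.1}+O(t_n^{-0.14}).$$
Thus (4.8) holds for large $t_1$, and (4.12) follows as before. The stepsizes in this example are monotone and have positive limits.

## 6. Conclusion

Among the continuous admissible rules that are $C^2$ or semialgebraic, strong convergence on all linear split variational inequality problems holds exactly when the two coefficients have a constant ratio. The anchors in the methods of [11] and [16] therefore cannot be omitted in general, even for linear co-coercive operators and $T=I$. On odd problems, using one common adaptive coefficient in both spaces gives strong convergence without an anchor and without knowledge of $\|T\|$.

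Our counterexamples use specially chosen starting points. We do not know whether an adaptive rule of this kind can fail on an open set of starting points of a linear problem.
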